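# Quadratic error in the local linear estimation of the relative regression: a short proof of a corrected expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouanani, Rachdi and Rahmani (2022) stated an expansion of the quadratic error of the local linear relative-error estimator with a functional covariate. Their statement is false as printed: its constants are incorrect, and the quadratic error can be infinite. We give a short proof of a corrected statement, based on one inequality for a $2\times2$ linear system. For a nondegenerate local design, it holds conditionally on an event of probability tending to one, and unconditionally after clipping to an interval around the target. It also holds for the unmodified estimator if its quadratic error is finite and the local sample size dominates $\log n$. The bias formula needs one conditional-mean assumption that the original proof uses tacitly.

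*AMS Subject Classification:* 62G05, 62G08, 62G20.
*Key words and phrases:* Functional data, local linear estimator, relative error, quadratic error.

## 1. Introduction and Motivations

Let $Y>0$ be a response and let $X$ take values in a semi-metric space $(\mathfrak F,d)$. Park and Stefanski [13] showed that the best predictor under squared relative error is
$$R(x)=g_1(x)/g_2(x),\qquad g_k(x)=\mathbb E[Y^{-k}\mid X=x].$$
For a real covariate, Jones et al. [10] introduced the local linear estimator of $R$ and studied its bias and variance (we rely on the account of their work in [4]). For a functional covariate, Demongeot et al. [6] treated the local constant estimator. Bouanani, Rachdi and Rahmani [3] then combined the relative loss with the local linear fit of Barrientos-Marin et al. [1].

The proof of Theorem 1 in [3] treats the estimator as a ratio of double sums. It expands their variances and covariance into seven terms each, and imports a ratio expansion and two moment lemmas from other papers. We work with the normal equations, which contain only single sums. One inequality, (7) below, compares the error with a sum of independent variables and gives the bias and the variance together.

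The theorem of [3] cannot be proved literally. Its variance formula can be negative, and its bias formula omits a term. The true quadratic error can also be infinite, as Seifert and Gasser [14] observed for ordinary local polynomials. We therefore prove a corrected theorem, with exact leading constants at the same orders. Section 4.3 gives the counterexamples and shows that our added conditions cannot simply be deleted.

The tools are classical, and we claim no novelty for the form of the constants. Linearized normal equations and equivalent kernels are standard [8]. Fan [7] obtained unconditional expansions by perturbing the denominator, and Gaïffas [9] controlled local fits through the smallest eigenvalue of the Gram matrix. For the unconditional error of the unmodified estimator we also use Jacobi's representation of least squares [2], with truncation and deletion arguments familiar from random-design regression [11, 12].

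Section 2 defines the estimator and lists the assumptions. Section 3 proves the theorem from two lemmas, which are proved in the Appendix.

## 2. The Estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, and fix $x\in\mathfrak F$. Given real functions $\beta,\delta$ on $\mathfrak F^2$, a kernel $K$ and a bandwidth $h=h_n$, put
$$\beta_i=\beta(X_i,x),\qquad \delta_i=\delta(x,X_i),\qquad K_i=K(\delta_i/h),\qquad w_i=K_iY_i^{-2}.$$
The estimator of [3] is the intercept of the pair $(\hat a,\hat b)$ minimizing $\sum_iw_i(Y_i-a-b\beta_i)^2$:
$$\widehat R=\frac{\sum_{i,j}w_iw_j\beta_i(\beta_i-\beta_j)Y_j}{\sum_{i,j}w_iw_j\beta_i(\beta_i-\beta_j)}.\tag{1}$$
We set $\widehat R=0$ if the denominator vanishes.

### 2.1. Assumptions and notations

Write $\phi_x(r)=\mathbb P(|\delta_1|\le r)$, $\phi=\phi_x(h)$ and $m=n\phi$. Thus $m$ is the expected number of observations in the *window* $\{|\delta_i|\le h\}$. We abbreviate $g_k(x)$ and $R(x)$ to $g_k$ and $R$, and put $v(u)=(1,u)^\top$ and $e=(1,0)^\top$. Euclidean and operator norms are written $|\cdot|$, and $L^p$ norms $\|\cdot\|_p$.

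**(H1)** $\phi_x(r)>0$ for all $r>0$. The law of $\delta_1/h$ given $|\delta_1|\le h$ converges weakly to a law $\nu$ on $[-1,1]$.

**(H2)** For $\lambda=1,2$, the function $G_\lambda(s)=\mathbb E[g_\lambda(X_1)-g_\lambda\mid\beta_1=s]$ vanishes at $0$ and is twice differentiable there.

**(H3)** $|\delta(x,z)|=d(x,z)$, and $\sup_{d(x,z)\le r}|\beta(z,x)-\delta(x,z)|=o(r)$ as $r\to0$.

**(H4)** $K$ is continuous on $[-1,1]$, positive on $(-1,1)$, and zero outside $[-1,1]$.

**(H5)** The functions $g_1(\cdot),\dots,g_8(\cdot)$ are finite and continuous at $x$, and $g_2>0$.

**(H6)** $h\to0$, $m\to\infty$, and $\Gamma=\int Kvv^\top d\nu$ is positive definite.

Only the evaluation of the bias uses the last assumption.

**(H7)** $\mathbb E[Y_1^{-\lambda}\mid\beta_1,\delta_1]=\mathbb E[Y_1^{-\lambda}\mid\beta_1]$ for $\lambda=1,2$.

### 2.2. Comments on the assumptions

The kernel constants are
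$$N(a,b)=\int u^bK^a(u)\,d\nu(u),\qquad M_j=N(j,0).$$
In [3] they are written after integration by parts against a function $\chi_x$. This requires $\chi_x$ to be the distribution function of $\nu$, although (H1) there describes the upper tail. We use the distribution function, both in these constants and in reading the first part of (H6) of [3].

With this reading, and with "positive kernel" meaning positive on $[-1,1]$, the hypotheses of [3] give (H1)–(H6). Only the condition on $\Gamma$ needs comment. The first and last parts of (H6) in [3] give $N(1,2)>0$ and $\int u\,d\nu=0$. Hence $\nu$ is not a point mass, and $\Gamma$ is positive definite. Kernels vanishing at $\pm1$ are also covered when $\Gamma$ is nonsingular, for instance when $N(1,1)=0<N(1,2)$. We need only $m\to\infty$, whereas [3] assumes $hm\to\infty$.

Assumption (H7) is automatic if $\delta_1$ is a function of $\beta_1$. It is not listed in [3]. However, equation (5) of that paper conditions on $\beta$ alone under a weight that depends on $\delta$, and (H7) is what justifies that step.

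## 3. Main Results

Let $q(s)=(g_1+G_1(s))/(g_2+G_2(s))$. Then $q(0)=R$, and the first two derivatives of $q$ at $0$ are
$$R_1=\frac{G_1'(0)-RG_2'(0)}{g_2},\qquad R_2=\frac{G_1''(0)-RG_2''(0)-2R_1G_2'(0)}{g_2}.$$
Put $\sigma^2=g_2-2Rg_3+R^2g_4$ and $K^*(u)=e^\top\Gamma^{-1}v(u)K(u)$, and define
$$B=\frac{R_2}{2}\int u^2K^*d\nu,\qquad V=\frac{\sigma^2}{g_2^2}\int (K^*)^2d\nu.$$
If $N(1,1)=0$, for example when $K$ and $\nu$ are symmetric, then $K^*=K/M_1$ and
$$B=\frac{R_2\,N(1,2)}{2M_1},\qquad V=\frac{\sigma^2M_2}{g_2^2M_1^2}.$$

**Theorem 1.** *Under* (H1)–(H7), *the expansions*
$$\mathrm{Bias}=Bh^2+o(h^2)+O\Big(\frac1{n\phi_x(h)}\Big),\tag{2}$$
$$\mathrm{Var}=\frac{V+o(1)}{n\phi_x(h)},\tag{3}$$
$$\mathrm{MSE}=B^2h^4+\frac{V}{n\phi_x(h)}+o\Big(h^4+\frac1{n\phi_x(h)}\Big)\tag{4}$$
*hold in each of the following senses:*

**(a)** *for $\widehat R$, conditionally on the event $A$ defined in* (6), *which has probability $1-O(m^{-2})$;*

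**(b)** *unconditionally, for the projection of $\widehat R$ onto any fixed compact interval with $R$ in its interior;*

**(c)** *unconditionally, for $\widehat R$ itself, provided $m/\log n\to\infty$ and $\mathbb E\widehat R^2<\infty$ for infinitely many $n$.*

*In each case,* (3) *holds without* (H7).

The finiteness condition in (c) is clearly necessary for (4). The bandwidth condition in (c) follows from that of [3] whenever $h=O(1/\log n)$.

### 3.1. Proof of Theorem 1

Put $v_i=v(\beta_i/h)$ and $\varepsilon_i=Y_i^{-1}-(R+R_1\beta_i)Y_i^{-2}$, and let
$$S=\frac1m\sum_iK_iY_i^{-2}v_iv_i^\top,\qquad Z=\frac1m\sum_iK_i\varepsilon_iv_i,\qquad \Sigma=\mathbb ES.$$
The normal equations read $S\,(\hat a-R,\ h(\hat b-R_1))^\top=Z$. Hence, whenever $S$ is invertible,
$$\widehat R-R=e^\top S^{-1}Z.\tag{5}$$
We need only the following elementary moments of these two sums.

**Lemma 1.** *Under* (H1)–(H6),
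$$\Sigma\to g_2\Gamma,\qquad \mathbb EZ\to0,\qquad m\,\mathrm{Cov}(Z)\to\sigma^2\int K^2vv^\top d\nu,$$
$$\|S-\Sigma\|_4+\|Z-\mathbb EZ\|_4=O(m^{-1/2}).$$
*If* (H7) *also holds, then $\mathbb EZ=\frac12g_2R_2h^2\int u^2Kv\,d\nu+o(h^2)$.*

Let $L=e^\top\Sigma^{-1}Z$. Lemma 1 gives $m\,\mathrm{Var}\,L\to V$ and, under (H7), $\mathbb EL=Bh^2+o(h^2)$.

Put $\eta=g_2\lambda_{\min}(\Gamma)/3$ and take $n$ so large that $\lambda_{\min}(\Sigma)\ge2\eta$. Define
$$A=\{\lambda_{\min}(S)\ge\eta\},\qquad \Delta=(\widehat R-R)\mathbf 1_A.\tag{6}$$
Then, for every sample,
$$\boxed{\ |\Delta-L|\le\frac{|S-\Sigma|\,|Z|}{2\eta^2}.\ }\tag{7}$$
Indeed, on $A$, (5) gives $\Delta-L=e^\top S^{-1}(\Sigma-S)\Sigma^{-1}Z$. Off $A$, we have $\Delta=0$, $|L|\le|Z|/(2\eta)$ and $|S-\Sigma|>\eta$.

By the Cauchy–Schwarz inequality and Lemma 1,
$$\|\Delta-L\|_2=O\big(|\mathbb EZ|\,m^{-1/2}+m^{-1}\big).\tag{8}$$
The means of two random variables differ by at most their $L^2$ distance, and so do their standard deviations. The bound (8) is $o(m^{-1/2})$, and under (H7) it is $o(h^2)+O(m^{-1})$. Thus the mean, variance and second moment of $\Delta$ satisfy (2), (3) and (4). The same is true of any variable within $O(m^{-1})$ of $\Delta$ in $L^2$.

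**(a)** Markov's inequality gives $\mathbb P(A^c)\le\eta^{-4}\|S-\Sigma\|_4^4=O(m^{-2})$. Therefore, for $j=1,2$,
$$\mathbb E[(\widehat R-R)^j\mid A]=\mathbb E\Delta^j/\mathbb P(A)=\mathbb E\Delta^j+O(m^{-2}).$$

**(b)** Let the interval contain $[R-r,R+r]$, with $r>0$. The error of the projected estimator differs from $\Delta$ by at most
$$C\mathbf 1_{A^c}+|\Delta|\mathbf 1_{\{|\Delta|>r\}}.$$
Since $|\Delta|\le|Z|/\eta$ and $\mathbb EZ\to0$, the second term is at most $4|Z-\mathbb EZ|^2/(r\eta^2)$ for large $n$. Both terms are $O(m^{-1})$ in $L^2$.

**(c)** The difference from $\Delta$ is now $(\widehat R-R)\mathbf 1_{A^c}$. It is $O(m^{-1})$ in $L^2$ by the bound on $\mathbb P(A^c)$ and the next lemma. ∎

**Lemma 2.** *Under* (H1)–(H6) *and the conditions in* (c), $\mathbb E[\widehat R^2\mathbf 1_{A^c}]=O(m^{-2})$.

## 4. Appendix

### 4.1. Proof of Lemma 1

Uniformly on the window, $\beta_1/h=\delta_1/h+o(1)$ and $g_k(X_1)=g_k+o(1)$, by (H3) and (H5). Conditioning on $X_1$ and using (H1) and (H4), we get
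$$\phi^{-1}\mathbb E\big[K_1^a(\beta_1/h)^bY_1^{-k}\big]\to g_kN(a,b)\tag{9}$$
for integers $a\ge1$, $b\ge0$ and $1\le k\le8$. The three limits follow from (9), from $g_1-Rg_2=0$, and from
$$m\,\mathrm{Cov}(Z)=\phi^{-1}\mathbb E[K_1^2\varepsilon_1^2v_1v_1^\top]-\phi\,(\mathbb EZ)(\mathbb EZ)^\top.$$
The terms containing $R_1$ carry a factor $h$ and vanish in the limit.

Each entry of $m(S-\Sigma)$ or $m(Z-\mathbb EZ)$ is a sum of $n$ centred i.i.d. variables $\xi_i$. By (9), $\mathbb E\xi_1^2$ and $\mathbb E\xi_1^4$ are $O(\phi)$. The $L^4$ bound follows from
$$\mathbb E\Big(\sum_i\xi_i\Big)^4=n\mathbb E\xi_1^4+3n(n-1)(\mathbb E\xi_1^2)^2=O(m^2).$$

Finally, (H7) and Taylor's formula for $q$ give, uniformly on the window,
$$\mathbb E[\varepsilon_1\mid\beta_1,\delta_1]=\big(g_2+G_2(\beta_1)\big)\big(q(\beta_1)-R-R_1\beta_1\big)=\tfrac12g_2R_2\delta_1^2+o(h^2).$$
Multiply by $K_1v_1/\phi$, take expectations, and apply (H1) and (H3). ∎

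### 4.2. Proof of Lemma 2

Let $Q_{ij}=(\beta_iY_j-\beta_jY_i)/(\beta_i-\beta_j)$ be the intercept of the line through observations $i$ and $j$, with $Q_{ij}=0$ if $\beta_i=\beta_j$. Pairing the terms $(i,j)$ and $(j,i)$ in (1) gives Jacobi's formula, and hence a bound:
$$\widehat R=\frac{\sum_{i<j}w_iw_j(\beta_i-\beta_j)^2Q_{ij}}{\sum_{i<j}w_iw_j(\beta_i-\beta_j)^2},\qquad \widehat R^2\le\sum_{i<j}Q_{ij}^2\mathbf 1_{\{|\delta_i|,|\delta_j|\le h\}}.\tag{10}$$

For large $n$ we have $\phi<1$, since otherwise $\delta_1=0$ almost surely and $\Gamma$ is singular. Fix one such $n_0\ge2$ for which $\mathbb E\widehat R^2<\infty$, and call its bandwidth $h_0$. With positive probability, and independently of the first two observations, observations $3,\dots,n_0$ all miss that window. On this event, $\widehat R=Q_{12}$ whenever $|\delta_1|,|\delta_2|<h_0$. Therefore
$$J:=\mathbb E\big[Q_{12}^2\mathbf 1_{\{|\delta_1|,|\delta_2|<h_0\}}\big]<\infty.$$

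Now let $n$ be large, so that $h<h_0$. For $t>0$ put
$$S'=\frac1m\sum_{i\ge3}K_i\min(Y_i^{-2},t)\,v_iv_i^\top.$$
Since $S-S'$ is positive semidefinite, $A^c\subset\{|S'-\Sigma|>\eta\}$. The latter event is independent of the first two observations. By (10) and exchangeability,
$$\mathbb E[\widehat R^2\mathbf 1_{A^c}]\le n^2J\,\mathbb P(|S'-\Sigma|>\eta).$$

From $0\le Y^{-2}-\min(Y^{-2},t)\le Y^{-4}/t$ and (9), we get $|\mathbb ES'-\Sigma|\le C(1/t+1/n)$. Fix $t$ so that this is at most $\eta/2$ for large $n$.

Bernstein's inequality [5] states that independent centred variables with $|\xi_i|\le b$ and total variance at most $w$ satisfy
$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>s\Big)\le2\exp\Big(-\frac{s^2}{2w+2bs/3}\Big).$$
Apply it to each entry of $m(S'-\mathbb ES')$, with $b=O(1)$, $w=O(m)$ and $s=m\eta/4$. This gives $\mathbb P(|S'-\Sigma|>\eta)\le8\exp(-cm)$ for some $c>0$. Since $m/\log n\to\infty$, we have $n^2\exp(-cm)=O(m^{-2})$. ∎

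### 4.3. Why the statement of [3] must be changed

These examples are not used in the proof. In the first three, $h=n^{-1/5}$, $\nu$ is uniform, and $K$ is any even kernel satisfying (H4). They meet the hypotheses of [3] under either reading of $\chi_x$: take $K=1$ on $[-1,1]$ for the upper tail, and $K(u)=1.1-u^2$ for the distribution function. Except in Example 3, $\mathfrak F=\mathbb R$, $x=0$ and $\beta_i=\delta_i=X_i$.

**Example 1 (the constants).** Reading its symbol $r(x)$ as $R$, Theorem 1 of [3] asserts
$$\mathrm{Bias}=\frac{h^2}{2}\,\frac{(G_1'(0)-RG_2''(0))N(1,2)}{M_1g_2},\qquad \mathrm{Var}=\frac{RM_1(g_2g_4-4g_3+3Rg_4^2)}{m\,g_2^4M_2^2}.$$
Let $X$ be uniform on $[-1,1]$ and $Y=2+X$. Then $\widehat R=R=2$ almost surely once the window contains two observations, so the true bias and variance are exponentially small in $m$.

Here $g_k=2^{-k}$, and the asserted variance is negative. The asserted bias is a nonzero multiple of $h^2$, because $G_1'(0)-RG_2''(0)=-1$. Replacing $G_1'$ by $G_1''$ gives $-1/2$, so the discrepancy is more than a misprint. The proof in [3] uses $\mathbb E[\beta_2W_{12}]=0$, which fails because its weight $W_{12}$ contains $Y_1^{-2}$. Our formulas give $B=V=0$.

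**Example 2 (infinite error; compare [14]).** Let $X$ be uniform on $[-1,1]$, and let $Y$ be independent of $X$ and uniform on $\{1,2\}$. With positive probability, only the first two observations lie in the window and $(Y_1,Y_2)=(1,2)$. Then $\widehat R=1-X_1/(X_2-X_1)$, which is not integrable over $[-h,h]^2$. Thus $\mathbb E|\widehat R|=\infty$ for every $n\ge2$.

**Example 3 (assumption (H7)).** Let $X=(W,\tau)$, with $W$ uniform on $[-\frac14,\frac14]$ and $\tau$ an independent fair sign. For $c\in\{0,1\}$ put $D=W+cW^2$, and let $d$ be the absolute difference of the values of $D$. Take
$$x=(0,1),\qquad \beta=\tau W,\qquad \delta=\tau D,\qquad Y^{-1}=1+W.$$
For both values of $c$ we have $g_k=1$, $G_1=0$ and $G_2(s)=s^2$.

The density of $D$ near $0$ is $2(1-2cs+O(s^2))$, and $\varepsilon=-W-W^2=-D+(c-1)D^2+O(|D|^3)$. Hence
$$\mathbb EZ=(3c-1)N(1,2)h^2e+o(h^2).$$
By (8), the bias in sense (a) or (b) is asymptotic to $(3c-1)N(1,2)h^2/M_1$. It depends on $c$, so without (H7) no formula in terms of $g_k$, $G_\lambda$, $K$ and $\nu$ alone can be valid.

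**Example 4 (the bandwidth in (c)).** Let $K=1$ on $[-1,1]$, and let $\mathbb P(X=\pm1/k)$ be proportional to $\exp(-3k^3)$ for $k\ge1$. Given $X=\pm1/k$, let $Y=\exp(k^3)$ with probability $\exp(-k)$, and $Y=1$ otherwise. Put $n_k=\lceil k^2/\phi_x(1/k)\rceil$, and $h=1/k$ for $n_k\le n<n_{k+1}$.

Then (H1)–(H7) hold with $\nu$ uniform on $\{-1,1\}$, and $hm\to\infty$. By (10) and $|Q_{12}|\le(Y_1+Y_2)/|X_1X_2|$, the quadratic error is finite for every $n$.

For $n=n_k$ large, with probability at least $\exp(-k-2k^2)$ the window contains exactly two observations: one at $-1/k$, and one equal to $(1/k,\exp(k^3))$. On that event $\widehat R\ge\exp(k^3)/2$. Hence the quadratic error tends to infinity along $n_k$.
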